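# When Short Lists Suffice: Near-Lossless Local Pre-Screening for Generalized Assignment in Multi-UAV Task Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract:** Before a swarm of unmanned aerial vehicles (UAVs) offloads its tasks, each UAV may discard most candidate nodes using only its own observations. We study how much utility this must cost when offloading is a generalized assignment problem. We assume that UAV states are independent with known distributions, and that, given a UAV's observation, its links independently attain their best utility with probability at least $p$. If nonzero utilities differ by a factor of at most $W$, there exist local rules that keep $\mathrm{poly}(W/\varepsilon)/p$ nodes per UAV and preserve a $1-\varepsilon$ fraction of the expected integral optimum. No capacity is violated, and the bound does not depend on the numbers of UAVs and nodes. For arbitrary utilities, $(B/\varepsilon)^{O(1/\varepsilon)}/p$ nodes suffice if every task needs at least a $1/B$ share of a node. To our knowledge, observation-dependent rules with such a guarantee were known only for unweighted matching. Conversely, no bounded list is near-lossless when both $W$ and $B$ are unbounded. With two resources per node, lists of sublinear length can lose asymptotically half of the optimum. The positive results establish existence, not efficient computability.

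**Keywords:** computation offloading; pre-screening; generalized assignment; local sparsification; mutual information

## 1. Introduction

A UAV in a dense network can offload its task to many edge servers and helper terminals, and testing every link is expensive. The DELOFF scheme of Zhu et al. [1] therefore has two stages. Each UAV first screens the nodes using its own measurements. The swarm then learns an assignment on the surviving links.

The analysis in [1] concerns the second stage and does not bound the utility lost in the first. Yet no later learning or optimization can recover a discarded link. This raises a basic question: **can each UAV keep a bounded number of nodes, without seeing any other UAV, while an arbitrarily large swarm keeps almost all of its optimal utility?**

Three issues make the question difficult.

(a) **Local information.** The right node for one UAV depends on the states of all the others.

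(b) **Indivisible tasks.** A server may hold one large task or many small ones. A change in one state can switch the optimum between very different packings, and a fractional average of packings cannot in general be rounded without a constant-factor loss.

(c) **Uncertain links.** A retained link may turn out to be useless.

We assume independent UAV states with known distributions, and conditionally independent links of reliability $p$ (Section 3). Our contributions are the following.

- For utilities in $[0,1]$, lists of length $\mathrm{poly}(1/\varepsilon)/p$ lose at most $\varepsilon$ per served task. If nonzero utilities have ratio at most $W$, lists of length $\mathrm{poly}(W/\varepsilon)/p$ preserve a $1-\varepsilon$ fraction of the expected optimum (Theorem 1(a,b)). The benchmark is the exact integral optimum with all states and links revealed. The factor $1/p$ is necessary.
- For arbitrary utilities, length $(B/\varepsilon)^{O(1/\varepsilon)}/p$ suffices when all demands are at least $1/B$ (Theorem 1(c)). The case $B=1$ is edge-weighted matching.
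- Some restriction is unavoidable. If demands may be arbitrarily small, a fixed accuracy can require length $\Omega((\log W)^{1/6})$, even for $p=1$ (Theorem 2). With two resources and unit utilities, beating $1/2$ by a constant can require a constant fraction of all nodes (Theorem 3).

The proof first lets the UAVs see a small amount of global *advice*, consisting of very noisy reports of the available capacity. It then shows that the advice can be replaced by an independent sample drawn in advance. The resulting polynomial has a degree of several hundred, which we have not optimized.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 analyzes one round of screening with advice, and Section 5 builds the full rule. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Related Work

The assignment stages of [1] and of the earlier scheme of Wang, Ye and Lui [2] solve one knapsack problem per server. As in Cohen, Katzir and Raz [3], this yields half of the optimum. The generalized assignment problem (GAP) is APX-hard [4], and even its configuration linear program has a constant integrality gap [5]. Preserving a fractional optimum therefore does not answer our question.

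The closest work is that of Ahmadian, Cohen and Roghani. They introduced local sparsification [6] and proved that lists of length $k$ preserve a $1-\sqrt{3/k}$ fraction of the expected maximum matching under independent arrivals [7]. This is our model with unit demands, $0/1$ utilities and $p=1$, and in that case their rate is much better than ours. Their proof, following Behnezhad [8], replaces the benchmark by a stable fractional matching. It relies on alternating paths and on the integrality of bipartite matching. GAP has neither property, and Theorem 2 shows that their conclusion fails for unrestricted GAP.

Stochastic matching with few queries [8–11] selects one subgraph before independent edges are realized, and linear dependence on $1/p$ is known there [11]. Maehara and Yamaguchi [12] study more general packing programs, and our reliability parameter follows their model. Dughmi, Kalayci and Liu [13] give near-optimal GAP sparsifiers that select *items*, each of which may still use every bin. These models have no private observation that determines a request's demands and neighborhood.

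Several of our tools are borrowed. The split into heavy and light edges is standard in stochastic matching [10]. Lemma 1 is a form of Marton's coupling inequality [14]. Reducing correlations by Gaussian observations comes from stochastic localization [15,16]. Slots are familiar from Shmoys and Tardos [17], and adding edges that violate a dual solution is a standard method for matching [18]. Theorem 2 combines induced matchings, as in [7,19], with the large-versus-small gadgets and Boolean-cube tests of GAP hardness proofs [20,21]. The main new step is Lemma 2, which finds a large matching among locally chosen links even when the available capacity depends arbitrarily on the whole swarm.

## 3. System Model and Problem Formulation

### 3.1. System Model

There are $H$ UAVs and $S$ nodes, and every node has capacity $1$. The *state* of UAV $h$ is a finitely supported random variable
$$X_h=\big(\theta_h,(u_{h,s})_s\big).$$
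The *observation* $\theta_h$ is what the UAV knows before screening, such as its position, velocity and task. It determines the demands $c_{h,s}\in(0,1]$. The utility $u_{h,s}\ge0$ is revealed if the link is retained. We make two assumptions.

- **(A1)** The states $X_1,\dots,X_H$ are independent. Their distributions may differ and are known to the designer.
- **(A2)** Given $\theta_h$, the utilities $u_{h,s}$ are independent over $s$, and each takes its largest possible value with probability at least $p>0$.

By (A2), for every level $w$,
$$q_{h,s}:=\Pr(u_{h,s}\ge w\mid\theta_h)\in\{0\}\cup[p,1]. \tag{1}$$
When $p=1$, the utilities are arbitrary functions of $\theta_h$, so one UAV's utilities may be arbitrarily correlated across nodes.

The model contains the three computation modes of [1]. A server is a general node. A helper terminal is a node at which every demand is $1$. Local computing is a node useful to only one UAV. A node that is out of range or too small is given utility $0$ and demand $1$.

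**Table 1.** Main notation.

| Symbol | Meaning |
|---|---|
| $X=(X_h)_h$ | State of the swarm |
| $M$, $M_s$, $u(M)$ | An assignment, its tasks at node $s$, and its total utility |
| $h\in M$ | UAV $h$ is served by $M$ |
| $L_h$ | List retained by UAV $h$ |
| $Z$, $I(X;Z)$ | Advice and its mutual information with $X$, in nats |
| $\sigma$, $s(\sigma)$, $\tau_\sigma$ | A slot, its node, and its size limit |

### 3.2. Problem Formulation

An *assignment* is a set of pairs $(h,s)$ that uses each UAV at most once and places total demand at most $1$ on each node. Let $\mathrm{OPT}$ be the maximum utility of an assignment. A *policy* is any random assignment, jointly distributed with $X$ and feasible for it.

A *screening rule of size $k$* consists of maps $\theta_h\mapsto L_h(\theta_h)$ whose values are sets of at most $k$ nodes. A randomized rule draws these maps independently of $X$. Let $\mathrm{OPT}_L$ be the maximum utility of an assignment that uses only pairs with $s\in L_h(\theta_h)$. We seek a rule of bounded size with
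$$\mathbb E\,\mathrm{OPT}_L\ge(1-\varepsilon)\,\mathbb E\,\mathrm{OPT}.$$
Thus screening is local, while the final assignment is optimized jointly. A randomized rule can be made deterministic, without loss, by fixing its randomness.

We identify sets with their indicator vectors. The notation $O(\cdot)$ hides only absolute constants.

## 4. Advice-Based Offloading Pre-Screening

*Advice* is a random vector $Z$, jointly distributed with $X$ and shown to all UAVs. An advised list is a function of $(\theta_h,Z)$. Advice appears only in the construction, and the final rule does not receive any.

### 4.1. The Cost of Removing Advice

**Lemma 1.** *For any advice $Z$, the probability space can be extended with a copy $X'$ of $X$, independent of $Z$, such that $\Delta_h=\mathbf 1[X'_h\ne X_h]$ satisfies*
$$\mathbb E\sum_h\Delta_hf_h\le2\Big(I(X;Z)\;\mathbb E\sum_hf_h^2\Big)^{1/2}. \tag{2}$$
*This holds if the $f_h$ are random variables on the original space. It also holds if each $f_h$ is a function of $(X'_h,Z)$.*

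**Proof.** Let $P_h$ be the law of $X_h$, and let $Q_h$ be its conditional law given $(Z,X_{<h})$. Using fresh randomness, set $X'_h=X_h$ with probability $\min\{1,P_h(X_h)/Q_h(X_h)\}$. Otherwise draw $X'_h$ proportionally to $(P_h-Q_h)_+$. Given $(Z,X_{<h},X'_{<h})$, the result has law $P_h$. Hence $X'$ has the law of $X$ and is independent of $Z$.

Conditional on the original space, the probability that $\Delta_h=1$ is $(1-P_h/Q_h)_+(X_h)$. Conditional on $(Z,X_{<h},X'_h)$, it is $(1-Q_h/P_h)_+(X'_h)$. The second moment of either expression is at most
$$\mathbb E\sum_x\frac{(P_h(x)-Q_h(x))^2}{\max\{P_h(x),Q_h(x)\}}\le4\,\mathbb E\sum_x\Big(\sqrt{P_h(x)}-\sqrt{Q_h(x)}\Big)^2\le4\,\mathbb E\,\mathrm{KL}(Q_h\|P_h).$$
By (A1) and the chain rule, $\sum_h\mathbb E\,\mathrm{KL}(Q_h\|P_h)=I(X;Z)$. The Cauchy–Schwarz inequality gives (2). □

### 4.2. One Round of Pre-Screening

Fix a level $w>0$ and a finite set of *slots*. Each slot $\sigma$ belongs to a node $s(\sigma)$, and we write $c_{h,\sigma}$ and $u_{h,\sigma}$ for the values at that node. UAVs and slots are both called *vertices*.

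Let $U$ be a random set of UAVs, and let $\tau_\sigma\in[0,1]$ be random size limits. A pair $(h,\sigma)$ is *open* if
$$h\in U,\qquad c_{h,\sigma}\le\tau_\sigma,\qquad u_{h,\sigma}\ge w.$$
It is *listed* if $s(\sigma)\in L_h$. Let $F$ be a random matching of open pairs. The objects $U,\tau,F$ may depend in any way on $X$, on earlier advice and on further randomness. Suppose that, for a scale $N>0$ and some $\beta>0$,
$$24\beta N\le\mathbb E|F|\le N,\qquad \mathbb E\big[\#\{h\notin U\}+\#\{\sigma:\tau_\sigma<1\}\big]\le N. \tag{3}$$
Put $\rho=1/\lceil C_0\beta^{-3}\rceil$ for a sufficiently large absolute constant $C_0$, and let $\kappa\ge\rho^{-4}$.

For any advice $Z$, define
$$a_h=\Pr(h\in U\mid\theta_h,Z),\qquad x_h(\sigma)=\Pr((h,\sigma)\in F\mid\theta_h,Z),\qquad x_h(s)=\sum_{\sigma:\,s(\sigma)=s}x_h(\sigma).$$
We regard these as functions of $(\theta_h,Z)$, equal to zero at observations that have probability zero given $Z$.

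Call $(h,\sigma)$ *heavy* if $\kappa x_h(s(\sigma))\ge q_{h,s(\sigma)}$, and *light* otherwise. Let $F^\circ$ consist of the light pairs of $F$ with $a_h\ge\beta$. Let $t_\sigma$ be a median of the demand that $F^\circ$ places in $\sigma$, conditional on $Z$ and on $F^\circ$ covering $\sigma$. If that event has conditional probability zero, put $t_\sigma=1$. Finally, define the set of *available* slots
$$V=\{\sigma:\tau_\sigma\ge t_\sigma\}.$$
Every unavailable slot has $\tau_\sigma<1$.

**Algorithm 1. One round of advised pre-screening**

1. Let $Z^0$ be the current advice. For $j=0,\dots,\rho^{-2}-1$, form $V$ using $Z^j$, and set
$$Y^j=\mathbf 1-V+\sqrt\kappa\,\xi^j,\qquad Z^{j+1}=(Z^j,Y^j),$$
where $\xi^j$ is a fresh standard Gaussian vector.
2. Write $a_h^j$ for $a_h$ formed using $Z^j$. Choose $j$ to minimize $\mathbb E\sum_h(a_h^{j+1}-a_h^j)^2$.
3. Form $x_h$ using $Z^j$. Independently put each node $s$ in $L_h$ with probability $\min\{1,\kappa x_h(s)/q_{h,s}\}$, where $0/0=0$.
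4. Return the lists and the advice $Z^+$. It consists of $Z^j$ and two fresh uniform variables for each $(h,s)$, one used in Step 3 and one reserved for the proof.

**Lemma 2.** *Assume (3) and $I(X;Z^0)\le\rho^2N/2$. Let $\nu$ be the maximum size of a matching of open listed pairs. Then:*

*(i) $I(X;Z^+)\le I(X;Z^0)+N/(2\rho^2\kappa)$;*

*(ii) $\mathbb E[\,|L_h|\mid\theta_h]\le(\kappa/p)\Pr(h\in F\mid\theta_h)$;*

*(iii) $\mathbb E\,\nu\ge\beta^3N$.*

**Proof.** The divergence between Gaussians with covariance $\kappa\,\mathrm{Id}$ and means $\mathbf 1-V$ and $0$ is $\|\mathbf 1-V\|_2^2/(2\kappa)$. Therefore
$$I(X;Y^j\mid Z^j)\le I(V;Y^j\mid Z^j)\le N/(2\kappa).$$
The chain rule gives (i), and in particular $I(X;Z^+)\le\rho^2N$. Claim (ii) follows from (1) and Step 3 of the algorithm.

For each $h$, the sequence $1-a_h^j$ is a martingale whose second moments are at most $\Pr(h\notin U)$. Its increments are orthogonal, so the chosen $j$ satisfies
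$$\mathbb E\sum_h(a_h^{j+1}-a_h^j)^2\le\rho^2N. \tag{4}$$
From now on, $Z=Z^j$ and all quantities are formed using it.

Heavy pairs of $F$ are always listed. If their expected number is at least $12\beta N$, then (iii) holds, so assume it is smaller. We may also assume $\mathbb E\nu\le N$. Define pair weights and slot loads by
$$g_h(\sigma)=\Pr\big((h,\sigma)\in F^\circ,\ c_{h,\sigma}\le t_\sigma\ \big|\ \theta_h,Z\big),\qquad G=\sum_hg_h,\qquad\bar G=\mathbb E[G\mid Z].$$
The weight $g_h(\sigma)$ equals $x_h(\sigma)$ if the pair is light, $a_h\ge\beta$ and $c_{h,\sigma}\le t_\sigma$. Otherwise it is zero. Consequently,
$$\|g_h\|_1\le1,\qquad\|g_h\|_\infty\le1/\kappa,\qquad\mathbb E\sum_h\|g_h\|_1\le N,\qquad\bar G_\sigma\le1. \tag{5}$$

*Step 1: available slots carry weight.* Since $\beta\le1/2$, we have $\mathbf 1[z<\beta]\le2(1-z)$ for $z\in[0,1]$. The expected number of $h\in U$ with $a_h<\beta$ is therefore
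$$\mathbb E\sum_ha_h\mathbf 1[a_h<\beta]\le2\beta N.$$
It follows that $\mathbb E|F^\circ|\ge10\beta N$.

Put $m_\sigma=\Pr(F^\circ\text{ covers }\sigma\mid Z)$ and $\bar V=\mathbb E[V\mid Z]$. The two defining inequalities of the median give $\bar G_\sigma\ge m_\sigma/2$ and, because the pairs of $F^\circ$ are open, $\bar V_\sigma\ge m_\sigma/2$. Hence $\mathbb E\sum_\sigma m_\sigma\mathbf 1[\bar V_\sigma<\beta]\le4\beta N$, and
$$\mathbb E\langle\bar G,V\rangle=\mathbb E\langle\bar G,\bar V\rangle\ge\tfrac\beta2(10\beta N-4\beta N)=3\beta^2N. \tag{6}$$

*Step 2: slot loads are predictable.* Apply Lemma 1 to $Z^+$. A prime will denote evaluation at $X'$ with the same advice. Let $n'=\mathbb E\sum_h\|g'_h\|_1$. By (2), $n'\le N+2\rho\sqrt{Nn'}$, so $n'\le2N$. Using (2) again,
$$\mathbb E\sum_h\|g_h-g'_h\|_1\le\mathbb E\sum_h\Delta_h\big(\|g_h\|_1+\|g'_h\|_1\big)\le5\rho N. \tag{7}$$
Put $\bar G'=\mathbb E[G'\mid Z]$. Both $\mathbb E\|G-G'\|_1$ and $\mathbb E\|\bar G-\bar G'\|_1$ are at most $5\rho N$. Given $Z$, the vectors $g'_h$ are independent, so
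$$\mathbb E\|G'-\bar G'\|_2^2\le n'/\kappa\le2\rho^2N.$$
By Cauchy–Schwarz, every random slot set $D$ with $\mathbb E|D|\le N$ satisfies
$$\mathbb E\sum_{\sigma\in D}|G_\sigma-\bar G_\sigma|\le12\rho N. \tag{8}$$
Apply this to the complement of $V$. Since $G$ and $\bar G$ have the same expected total, (6) gives
$$\mathbb E\langle G,V\rangle\ge3\beta^2N-12\rho N. \tag{9}$$

*Step 3: there is weight between $U$ and $V$.* The variable $U_h-a_h$ is orthogonal to every function of $(\theta_h,Z)$, and the noise $\xi^j$ is independent and centered. Thus
$$\mathbb E\big[(U_h-a_h)\langle g_h,V\rangle\big]=-\mathbb E\big[(U_h-a_h)\langle g_h,Y^j\rangle\big]=-\mathbb E\big[(a_h^{j+1}-a_h^j)\langle g_h,Y^j\rangle\big].$$
The last equality holds because $\langle g_h,Y^j\rangle$ is a function of $(\theta_h,Z^{j+1})$. By (5),
$$\mathbb E\sum_h\langle g_h,Y^j\rangle^2\le\mathbb E\sum_h\big(\|g_h\|_1^2+\kappa\|g_h\|_2^2\big)\le2N.$$
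Now use Cauchy–Schwarz with (4), and then (9), recalling that $g_h=0$ unless $a_h\ge\beta$:
$$\mathbb E\sum_{h\in U}\langle g_h,V\rangle\ge\beta\,\mathbb E\langle G,V\rangle-\sqrt2\rho N\ge3\beta^3N-O(\rho N). \tag{10}$$

*Step 4: the lists turn this weight into a matching.* By König's theorem, the open listed pairs have a vertex cover $D_0$ of size $\nu$. Let $D$ consist of $D_0$, the UAVs outside $U$ and the slots outside $V$. Then $\mathbb E|D|\le2N$.

Build a random graph from $X'$. Whenever $s\in L'_h$ and $u'_{h,s}\ge w$, use the reserved uniform variable to join $h$ to at most one slot of $s$, choosing $\sigma$ with probability $g'_h(\sigma)/x'_h(s)$. Given $(\theta',Z)$, these choices are independent over $(h,s)$. The edge $(h,\sigma)$ appears with probability $\kappa g'_h(\sigma)$.

Suppose an edge has $\Delta_h=0$, $h\in U$ and $\sigma\in V$. Then $c_{h,\sigma}\le t_\sigma\le\tau_\sigma$, so the edge is open and listed for $X$. Hence **every edge meets $D$ or has $\Delta_h=1$.**

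For a vertex $v$, let $\ell_v$ be its total $g'$-weight, and let $\hat\ell_v$ be its degree divided by $\kappa$. Given $(\theta',Z)$, the variable $\hat\ell_v$ has mean $\ell_v$ and variance at most $\ell_v/\kappa$. Therefore
$$\mathbb E\|\hat\ell-\ell\|_2^2\le4\rho^2N,\qquad\mathbb E\sum_h\hat\ell_h^2\le4N. \tag{11}$$
Let $\Lambda=\{v:\ell_v>\rho\}$, so that $\mathbb E|\Lambda|\le4N/\rho$.

For a vertex set $A$, let $\mathrm{wt}(A)$ be the $g'$-weight of the pairs avoiding $A$, and let $e(A)$ count the edges avoiding $A$. Given $(\theta',Z)$ and for fixed $A$, the count $e(A)$ is a sum of independent Bernoulli variables with total mean $\kappa\,\mathrm{wt}(A)$. The conditional mean of $\exp(\kappa\,\mathrm{wt}(A)/2-e(A))$ is thus at most $1$. Summing over $A\subseteq\Lambda$ and applying Jensen's inequality gives
$$\mathbb E\max_{A\subseteq\Lambda}\big(\kappa\,\mathrm{wt}(A)/2-e(A)\big)\le\mathbb E|\Lambda|\le4N/\rho. \tag{12}$$

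Take $A=D\cap\Lambda$. Every edge avoiding $A$ meets $D\setminus\Lambda$ or has $\Delta_h=1$, so
$$e(A)/\kappa\le\rho|D|+\sum_{v\in D}|\hat\ell_v-\ell_v|+\sum_h\Delta_h\hat\ell_h.$$
By (11), Cauchy–Schwarz and (2), the right side has expectation $O(\rho N)$. Together with (12), this gives $\mathbb E\,\mathrm{wt}(D)\le\mathbb E\,\mathrm{wt}(A)=O(\rho N)$.

Finally, a pair in $U\times V$ either avoids $D$ or meets $D_0$. Using (7), and then (5) and (8),
$$\mathbb E\sum_{h\in U}\langle g_h,V\rangle\le O(\rho N)+\mathbb E\Big[\sum_{h\in D_0}\|g_h\|_1+\sum_{\sigma\in D_0}G_\sigma\Big]\le\mathbb E\nu+O(\rho N).$$
Comparison with (10) proves (iii) when $C_0$ is large enough. □

## 5. Decentralized Pre-Screening Solution for Task Offloading

Until Theorem 1, all utilities lie in $[0,1]$.

### 5.1. Slot-Based Task Offloading Model

To use Lemma 2, we need a number of slots at each node that is fixed in advance. The total at nodes with several slots must be proportional to the number of served tasks, however large $S$ is.

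**Lemma 3.** *Let $M$ be a policy, let $n=\mathbb E|M|$, and let $1/\eta\ge2$ be an integer. There are a policy $\tilde M$ and a random vector $(b_s)_s$ of positive integers, the latter independent of the swarm state, such that $|\tilde M_s|\le b_s$ always and*
$$\mathbb Eu(\tilde M)\ge\mathbb Eu(M)-O(\eta n),\qquad\mathbb E\sum_{s:\,b_s>1}b_s\le2\eta^{-6}n.$$
*Moreover, $\Pr(h\in\tilde M\mid\theta_h=\theta)\le\Pr(h\in M\mid\theta_h=\theta)$ for all $h$ and $\theta$.*

**Proof.** Call $s$ *rare* if $\mathbb E|M_s|\le\eta^3$, and *common* otherwise. There are at most $n/\eta^3$ common nodes.

We first arrange that rare nodes serve at most one task. Let $\Omega_h$ be the event that $M$ does not place $h$ on a common node, and put $\alpha_h=\Pr(\Omega_h\mid X_h)$. If $\alpha_h\ge\eta$, UAV $h$ uses fresh randomness to propose to at most one rare node. It chooses $s$ with probability $\Pr((h,s)\in M\mid X_h)/\alpha_h$. Keep the pairs of $M$ at common nodes, and accept a proposal if $\Omega_h$ holds and its node receives no other proposal. Given $X_h$, this does not increase the probability of serving $h$.

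If collisions are ignored, the proposals for which $\Omega_h$ holds recover the expected utility at rare nodes, except for at most
$$\mathbb E\sum_h\alpha_h\mathbf 1[\alpha_h<\eta]\le2\eta\,\mathbb E\sum_h(1-\alpha_h)\le2\eta n.$$
Proposals are independent across UAVs. Collisions therefore cost at most $\sum_{s\text{ rare}}(\mathbb E|M_s|/\eta)^2\le\eta n$.

Set $b_s=1$ at rare nodes. At common nodes, set $Z_s=\lfloor\eta^3|M_s|\rfloor$ and $b_s=(Z_s+1)/\eta^3$. The expected sum of these $b_s$ is at most $n+\eta^{-6}n$. Comparison with the geometric distribution of ratio $e^{-1/\eta}$ bounds the entropy of $Z_s$ by $\mathbb EZ_s/\eta+2e^{-1/\eta}$. Hence $Z=(Z_s)_s$ satisfies
$$I(X;Z)\le\eta^2n+2e^{-1/\eta}\eta^{-3}n=O(\eta^2n).$$

Apply Lemma 1 and remove the UAVs with $\Delta_h=1$. This costs $O(\eta n)$ and leaves a policy $\tilde M$ for $X'$, which is independent of $(b_s)_s$. Every served UAV has $X'_h=X_h$, so the bound on its probability of being served is preserved. Rename $X'$ as $X$. □

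### 5.2. The Proposed Screening Algorithm

Suppose now that the $b_s$ are fixed and that a policy $M$ always satisfies $|M_s|\le b_s$. Give node $s$ exactly $b_s$ slots.

- If $b_s=1$, its slot has limit $1$.
- If $b_s>1$, place the tasks of $M_s$ in distinct slots. An occupied slot has its task's demand as its limit, and the other slots have limit $0$.

Every matching that respects these limits is a feasible assignment, and $M$ is one such matching.

For given lists, let $\Gamma$ be the graph of listed pairs with $c_{h,\sigma}\le\tau_\sigma$. Fix an integer $1/\delta\ge2$. Define vertex prices $\pi$ as the unique minimizer in
$$\Phi=\min\Big\{\sum_v(\pi_v+\delta\pi_v^2):\ \pi\ge0,\ \ \pi_h+\pi_\sigma\ge u_{h,\sigma}\ \text{ for all }(h,\sigma)\in\Gamma\Big\}. \tag{13}$$
Let $M^*$ be a maximum-utility matching in $\Gamma$. Its linear programming dual has an optimal solution with entries in $[0,1]$, so
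$$\Phi\le(1+\delta)\,u(M^*). \tag{14}$$
With $\rho$ determined by $\beta$ as in Section 4.2, set
$$N=\mathbb E|M|+\sum_{s:\,b_s>1}b_s,\qquad\beta=\delta^4/24,\qquad R=\lceil2\delta^{-2}\beta^{-3}\rceil,\qquad\kappa=R\rho^{-4}.$$
The following procedure is run offline, on the distributions.

**Algorithm 2. Construction of a screening rule**

1. Start with empty lists and no advice.
2. While $\mathbb E\Phi<\mathbb Eu(M)-4\delta N$, do the following.
   - Give vertex $v$ the *grade* $\lfloor\pi_v/\delta\rfloor+1$. Call a pair of $M$ *underpriced* if $u_{h,\sigma}-\pi_h-\pi_\sigma>3\delta$.
   - Choose grades $(i,i')$ to maximize the expected number of underpriced pairs with UAV grade $i$ and slot grade $i'$. Let $F$ be the set of these pairs.
   - Run Algorithm 1 with scale $N/\delta$, level $w=(i+i'+1)\delta$, set $U=\{h:\pi_h<i\delta\}$ and limits $\tau_\sigma\mathbf 1[\pi_\sigma<i'\delta]$. Update the advice and add the new lists to the old ones.
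3. Let $Z$ be the final advice. Call $\theta$ *unlikely* for $h$ if $\Pr(\theta_h=\theta\mid Z)<\frac12\Pr(\theta_h=\theta)$. Replace the lists of unlikely observations by empty lists.
4. Draw $Z$ from its marginal law, independently of the actual swarm. Output the maps $L_h(\cdot,Z)$.

**Lemma 4.** *Algorithm 2 outputs a randomized rule with*
$$\mathbb E\,\mathrm{OPT}_L\ge\mathbb Eu(M)-7\delta N,\qquad\mathbb E|L_h(\theta)|\le\frac{2R\kappa}{p}\Pr(h\in M\mid\theta_h=\theta).$$
*Here $2R\kappa=O(\delta^{-76})$.*

**Proof.** Consider one iteration. Since $M$ is a matching,
$$\mathbb E\sum_{(h,\sigma)\in M}(u_{h,\sigma}-\pi_h-\pi_\sigma)\ge\mathbb Eu(M)-\mathbb E\Phi>4\delta N.$$
Each summand is at most $1$, so at least $\delta N$ pairs are underpriced in expectation. Their grades lie in $\{1,\dots,1/\delta\}$. Hence $\mathbb E|F|\ge\delta^3N=24\beta N/\delta$. Every pair of $F$ has utility greater than $(i+i'-2)\delta+3\delta=w$, and so is open.

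A UAV outside $U$ has price at least $\delta$. A slot whose modified limit is below $1$ either has price at least $\delta$ or belongs to a node with $b_s>1$. Since $\mathbb E\sum_v\pi_v\le\mathbb E\Phi\le\mathbb E|M|$, condition (3) holds at scale $N/\delta$. By induction using Lemma 2(i), throughout the first $R$ iterations,
$$I(X;Z)\le R\cdot\frac{N/\delta}{2\rho^2\kappa}=\frac{\rho^2N}{2\delta}. \tag{15}$$
Thus Lemma 2 applies in each of them.

The new lists contain a matching of open pairs with expected size at least $\beta^3N/\delta$. The old prices violate the constraint of each such pair by at least $\delta$. If $\pi^{\rm new}$ denotes the new prices, each pair of this matching contributes at least $\delta^2/2$ to $\|\pi^{\rm new}-\pi\|_2^2$. The new prices are feasible for the old program (13), so strong convexity gives
$$\Phi^{\rm new}\ge\Phi+\delta\|\pi^{\rm new}-\pi\|_2^2.$$
Each iteration therefore raises $\mathbb E\Phi$ by at least $\delta^2\beta^3N/2$, and the loop stops within $R$ iterations. At that point, (14) gives $\mathbb Eu(M^*)\ge\mathbb Eu(M)-5\delta N$.

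Apply Lemma 1 to the final advice, and write $I=I(X;Z)$. Removing the UAVs with $\Delta_h=1$ from $M^*$ costs at most
$$2\sqrt{I\,\mathbb Eu(M^*)}\le\delta\,\mathbb Eu(M^*)+I/\delta.$$
Let $y$ and $y'$ be the expected numbers of UAVs with unlikely observations in $X$ and $X'$. By definition, $y'\ge2y$. By (2), $y'\le y+2\sqrt{Iy'}$. Hence $y\le8I$, and removing these UAVs costs at most $8I$ more.

The remaining assignment is feasible for $X'$, has the same utilities there, and uses only the output lists. Since $X'$ is independent of $Z$, (15) yields
$$\mathbb E\,\mathrm{OPT}_L\ge(1-\delta)\,\mathbb Eu(M^*)-I/\delta-8I\ge\mathbb Eu(M)-7\delta N.$$

For the length bound, Step 3 and Bayes' rule show that the expected output length at $\theta$ is at most twice the expected advised length given $\theta_h=\theta$. The latter is at most $(R\kappa/p)\Pr(h\in M\mid\theta_h=\theta)$ by Lemma 2(ii), because $F\subseteq M$ in every iteration. □

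### 5.3. Utility Analysis

**Proposition 1.** *For every integer $1/\eta\ge2$ there is $K=\eta^{-O(1)}$ with the following property. For any instance with utilities in $[0,1]$ and any policy $M$, some randomized rule of size $K/p$ satisfies*
$$\mathbb E\,\mathrm{OPT}_L\ge\mathbb Eu(M)-O(\eta)\,\mathbb E|M|,\qquad\mathbb E|L_h(\theta)|\le\frac{\eta K}{p}\Pr(h\in M\mid\theta_h=\theta). \tag{16}$$

**Proof.** Apply Lemma 3. Conditioning on $(b_s)_s$ does not change the law of $X$. For each value of this vector, apply Lemma 4 to $\tilde M$ with $\delta=\eta^7$, and mix the resulting rules. The average of $N$ is at most $3\eta^{-6}\mathbb E|M|$. This proves (16) with $K=2R\kappa/\eta$.

Finally, empty every list longer than $K/p$. By Markov's inequality, this affects at most $\eta\,\mathbb E|M|$ UAVs in expectation, each at a cost of at most $1$. □

**Theorem 1.** *There is an absolute constant $C$ such that, under (A1) and (A2), the following hold for every $0<\varepsilon\le1/2$.*

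*(a) Suppose that all utilities lie in $[0,1]$. Let $n^*\le H$ be the expected number of tasks served by an optimal policy. Some deterministic rule of size $\varepsilon^{-C}/p$ satisfies*
$$\mathbb E\,\mathrm{OPT}_L\ge\mathbb E\,\mathrm{OPT}-\varepsilon n^*.$$

*(b) Suppose that any two possible nonzero utilities have ratio at most $W$. Some deterministic rule of size $(W/\varepsilon)^C/p$ satisfies*
$$\mathbb E\,\mathrm{OPT}_L\ge(1-\varepsilon)\,\mathbb E\,\mathrm{OPT}.$$

*(c) Suppose that all demands are at least $1/B$, while the nonnegative utilities are arbitrary. Some deterministic rule of size $(B/\varepsilon)^{C/\varepsilon}/p$ has the guarantee in (b).*

**Proof.** For (a), apply Proposition 1 to the optimal policy, with $\eta$ a small constant multiple of $\varepsilon$, and fix the randomness.

For (b), scale the largest utility to $1$, and choose an optimal policy with no zero-utility pairs. Then $n^*\le W\,\mathbb E\,\mathrm{OPT}$. Apply (a) with $\varepsilon/W$.

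For (c), we separate the utility scales. Put $r=\lceil1/\varepsilon\rceil$ and $\lambda=2(B+1)/\varepsilon$. Group positive utilities into classes $[\lambda^i,\lambda^{i+1})$. For some residue $a$, the classes with $i\equiv a\pmod r$ carry at most an $\varepsilon$ fraction of the expected utility of an optimal policy $M$. The other classes form bands
$$[y_j^-,y_j^+)=[\lambda^{a+jr+1},\lambda^{a+(j+1)r}).$$
Let $M^j$ be the part of $M$ in band $j$. Only finitely many bands occur.

Define $u^j=\min\{u,y_j^+\}\,\mathbf 1[u\ge y_j^-]$. This is a nondecreasing function of $u$, so it preserves (A2). Apply Proposition 1 to $M^j$ and $u^j/y_j^+$, with $\eta$ a small constant multiple of $\varepsilon\lambda^{-r}$. We obtain rules $L^j$ of size $K/p$, which we draw independently. Let $A^j$ be an optimal assignment for $u^j$ on $L^j$, with no zero-utility pairs. Then
$$\mathbb Eu^j(A^j)\ge(1-\varepsilon)\,\mathbb Eu(M^j).$$

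Give UAV $h$ the list $\bigcup_jL_h^j$, unless it is longer than $2K/p$, in which case give it the empty list. A pair of $A^j$ is lost only if its UAV's lists for the other bands have total length above $K/p$. By (16), $\sum_j\mathbb E|L_h^j(\theta)|\le\eta K/p$. Given $X$ and $L^j$, the pair is therefore lost with probability at most $\eta\le\varepsilon$.

Merge the surviving pairs from the highest band downward. Keep a pair unless its UAV or its node is used by a kept pair from a higher band. Each node then serves only one band, so the result is feasible. A kept pair with $u^j$-value $y$ blocks at most $B+1$ pairs in each lower band. Their total value is at most
$$(B+1)\,y\sum_{i\ge1}\lambda^{-i}\le\varepsilon y.$$
Since $u\ge u^j$, the merged assignment has expected utility at least $(1-O(\varepsilon))\,\mathbb E\,\mathrm{OPT}$. Also $K=(B/\varepsilon)^{O(1/\varepsilon)}$. Rescale $\varepsilon$ and fix the randomness. □

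### 5.4. Regret Analysis

As in [1], the utilities may be unknown mean rewards. Suppose that $X$ is drawn once. Given $X$, reward vectors with entries in $[0,1]$ and means $u_{h,s}$ are drawn independently and identically over time. A coordinator knows the lists and their demands, solves assignments exactly, and sees the reward of every pair it uses.

**Corollary 1.** *In this setting, with $k=\varepsilon^{-C}/p$, there are a screening rule and a learning algorithm whose expected reward over $T\ge2$ periods is at least*
$$T\,\mathbb E\,\mathrm{OPT}-\varepsilon HT-O\big(H\sqrt{kT\log T}+H^2k\big).$$
*The loss does not depend on $S$.*

**Proof.** Consider stochastic semi-bandits with $d$ items, rewards in $[0,1]$, feasible sets of size at most $m$ and an exact optimization oracle. The CombUCB1 algorithm has expected regret $O(\sqrt{mdT\log T}+md)$ [22]. Run it on the lists of Theorem 1(a), where $d\le Hk$ and $m\le H$, and average over $X$. □

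## 6. Impossibility Results

All bounds in this section also hold for randomized rules, by fixing their randomness.

### 6.1. Limits with Varying Link Reliability

Take one UAV with a constant observation and $S$ independent Bernoulli$(p)$ utilities. Then $\mathbb E\,\mathrm{OPT}\to1$ as $S\to\infty$, whereas $\mathbb E\,\mathrm{OPT}_L\le kp$. The factor $1/p$ in Theorem 1 is therefore necessary.

### 6.2. Limits with Varying Utility Ratio

**Theorem 2.** *For every $m\ge1$, put $d=2^m$. There is an instance satisfying (A1) and (A2), with $p=1$, node-independent demands and utility ratio $W=2^{3d/2}$, in which every rule of size $k\le e^{m/8}/16$ satisfies*
$$\mathbb E\,\mathrm{OPT}_L\le\Big(1-\frac1{1152}\Big)\mathbb E\,\mathrm{OPT}.$$
*Any better guarantee thus requires $k=\Omega((\log W)^{1/6})$.*

**Proof.** Let $\mathcal A=\{\pm1\}^m$, and let $\mathcal Q=\{\pm1\}^{\mathcal A}$ be the $d$-dimensional cube whose directions are indexed by $\mathcal A$. For $i\in\{1,\dots,m\}$ and $b\in\{\pm1\}$, put
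$$\mathcal Y_{i,b}=\{y\in\mathcal Q:\ y_a=-1\text{ whenever }a_i=b\}.$$
This set has $2^{d/2}$ elements. Products in $\mathcal Q$ are taken coordinatewise.

There is one node for each $v\in\mathcal Q$ and one for each pair $(i,b)$. Table 2 lists the UAVs, whose utility is zero at all unlisted nodes. The small UAVs have equal positive demands that sum to $1/5$. The only randomness consists of independent uniform signs $\omega_1,\dots,\omega_m$, and only signal UAV $i$ observes $\omega_i$.

**Table 2.** The UAVs in the construction.

| UAV | Demand | Utility | Usable nodes |
|---|---|---|---|
| Signal $i$ | $1$ | $1/m$ | $(i,\omega_i)$ |
| Large $v\in\mathcal Q$ | $1$ | $2^{-d}$ | $v$ |
| Small $(i,b,v,y)$, with $y\in\mathcal Y_{i,b}$ | As above | $2^{-3d/2}/m$ | $(i,b)$, $v$, $vy$ |
| Roaming $v\in\mathcal Q$ | $2/5$ | $2^{-d}$ | $v$ and its $d$ cube neighbors |

The four groups have total utilities $1$, $1$, $2$ and $1$.

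*The optimum.* Regard $\omega$ as a direction in $\mathcal A$. Serve all signal UAVs, and serve the large UAVs with $v_\omega=1$. A small UAV with $b\ne\omega_i$ uses node $(i,b)$. If $b=\omega_i$, then $y_\omega=-1$, so one of $v$ and $vy$ has no large task, and the small UAV goes there. A roaming UAV stays at $v$ if $v_\omega=-1$, and otherwise moves in direction $\omega$. This is feasible, so $\mathrm{OPT}\ge9/2$.

*The structure of good assignments.* Fix $\omega$ and an assignment with no zero-utility pairs. Put $f(v)=1$ if large UAV $v$ is served, and $f(v)=-1$ otherwise. Let $\mu$ be the fraction of vertices with $f(v)=1$.

If signal UAV $i$ is served, every small UAV $(i,\omega_i,v,y)$ with $f(v)=f(vy)=1$ is unserved. Not serving the signal UAV costs $1/m$, which is at least as much. Take $i$, $v$ and $y\in\mathcal Y_{i,\omega_i}$ uniformly. The first three groups then earn at most
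$$3+\mu-\Pr\big(f(v)=f(vy)=1\big)=\frac72-\zeta,\qquad\text{where }\ \zeta=\frac{1+\mathbb E f(v)f(vy)}4\ge0.$$
In particular, $\mathrm{OPT}=9/2$.

Let $\hat f(J)$, for $J\subseteq\mathcal A$, be the Fourier coefficients of $f$. Then
$$4\zeta=\sum_J(1+\lambda_J)\hat f(J)^2,\qquad\lambda_J=(-1)^{|J|}\Pr_i(a_i=\omega_i\text{ for all }a\in J).$$
Let $\mathcal A_\omega$ contain the directions that agree with $\omega$ in at least $3m/4$ places. If $J\not\subseteq\mathcal A_\omega$, then $|\lambda_J|\le3/4$. Hence
$$(2\mu-1)^2=\hat f(\emptyset)^2\le2\zeta,\qquad\sum_{J\not\subseteq\mathcal A_\omega}\hat f(J)^2\le16\zeta.$$
Let $f^*$ be the sign of the conditional expectation of $f$ given the coordinates in $\mathcal A_\omega$, with ties sent to $1$. The second inequality shows that $f\ne f^*$ on at most a $16\zeta$ fraction of the cube. Call these vertices *exceptional*.

*The loss from screening.* Suppose that the assignment uses only listed links. A roaming UAV with $f(v)=1$ can be served only at a neighbor $v'$ with $f(v')=-1$. If the direction of this move is outside $\mathcal A_\omega$, then $f^*(v)=f^*(v')$, so $v$ or $v'$ is exceptional. Each exceptional vertex accounts for at most two such moves.

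Let $\varphi$ be the fraction of roaming UAVs whose lists contain a neighbor in a direction from $\mathcal A_\omega$. The unserved fraction of roaming UAVs is at least $\mu-32\zeta-\varphi$. If $\zeta\le1/128$ and $\varphi\le1/8$, this is at least
$$\frac7{16}-\frac14-\frac18=\frac1{16}.$$
Whenever $\varphi\le1/8$, the assignment therefore loses at least $1/128$, whatever the value of $\zeta$.

The roaming lists do not depend on $\omega$. By Hoeffding's inequality, a fixed direction lies in $\mathcal A_\omega$ with probability at most $e^{-m/8}$. Thus $\mathbb E\varphi\le ke^{-m/8}\le1/16$, and $\Pr(\varphi\le1/8)\ge1/2$. The expected loss is at least $1/256$, which is $1/1152$ of the optimum. Finally, $e^{m/8}\ge d^{1/6}$ and $d=\Theta(\log W)$. □

### 6.3. Limits with Two Resources

The median argument in Lemma 2 uses the fact that the demands at a node are totally ordered. Theorem 1 fails if a node has two separate capacities, such as processing and memory.

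**Theorem 3.** *Let $0<\varepsilon\le1/2$ and $S\ge\varepsilon^{-2}$. There is a two-resource instance with $S$ nodes, $2S$ independent UAVs, unit utilities and all demands above $1/3$, such that*
$$\mathbb E\,\mathrm{OPT}\ge2(1-\varepsilon)^2S,$$
*while every rule of size $k\le\varepsilon^4S/8$ has $\mathbb E\,\mathrm{OPT}_L\le(1+\varepsilon)S$.*

**Proof.** Let $\ell=\lfloor\varepsilon^3S^2\rfloor$, and fix a set of $\ell$ numbers in $(-1/10,1/10)$ that is symmetric about zero. For each $(h,s)$, draw $z_{h,s}$ independently and uniformly from this set. UAV $h$ observes $(z_{h,s})_s$, and its demand at $s$ is
$$\big(\tfrac12+z_{h,s},\ \tfrac12-z_{h,s}\big).$$
Both capacities are $1$. Three tasks never fit together, and two fit exactly when $z_{h,s}+z_{h',s}=0$.

Put $r=\lceil\varepsilon S\rceil$, and visit the first $S-r+1$ nodes in order. At each visit, at least $2r$ UAVs are unassigned. Choose two disjoint groups of $r$ of them before looking at their demands at this node. The $r^2$ events that a cross pair fits are pairwise independent, and each has probability $1/\ell$. By Chebyshev's inequality, some pair fits with probability at least $1-\ell/r^2\ge1-\varepsilon$. Assigning such a pair whenever possible proves the first bound.

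For any rule and any $h\ne h'$, the probability that $h$ lists $s$ and fits there with $h'$ is $\Pr(s\in L_h)/\ell$. The expected number of nodes that can serve two listed tasks is therefore at most
$$(2S)^2k/\ell\le8k/\varepsilon^3\le\varepsilon S.$$
Every other node serves at most one task. □

## 7. Conclusions

Under independent states and conditionally independent links, local pre-screening can preserve almost all of the exact GAP optimum with lists whose length does not grow with the system. It is enough to bound either the utility ratio or the ratio of capacity to demand. Dropping both bounds, or adding a second resource, makes the statement false.

The optimal dependence on $\varepsilon$ remains open, as does the gap between the polylogarithmic lower bound and the polynomial upper bound in $W$. Our construction uses conditional distributions of an optimal policy, and we give no efficient way to compute them. It would also be useful to treat random node capacities, which would model the movement of helper terminals.
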